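# NEARLY OPTIMAL BAYESIAN STOPPING RULES FOR MULTISTART FROM POLYNOMIALLY MANY POSTERIOR DRAWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal Bayesian stopping rules for Multistart can be tabulated when the prior allows the sample to be summarized by two counts. For other priors the backward recursion has superpolynomially many states. We show that it suffices to be able to sample from the posterior. If the termination loss is at most the cost of $c$ local searches, then a number of posterior draws polynomial in $c$ and $1/\varepsilon$ yields a rule whose expected loss is within $\varepsilon$ local searches of the optimum. This follows from a general theorem: for every optimal stopping problem with horizon $T$ and losses in $[0,1]$ that can be simulated from any state, the value and a stopping rule can be found to additive accuracy $\varepsilon$ with a number of simulations polynomial in both $T$ and $1/\varepsilon$. Nothing is assumed about dimension or smoothness. The degree of the polynomial is an absolute constant, but our proof makes it very large.

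## 1. Introduction.

The Multistart method looks for the global minimum of a function by running local searches from independent random starting points. Its user has to decide when a further search is no longer worth its cost. In [Boender & Rinnooy Kan 1985], which builds on [Zielinski 1981], this is treated as a Bayesian decision problem. The user supplies a prior on the number of local minima and the volumes of their regions of attraction, and a loss for stopping too early. The rule with least expected loss is then found by backward recursion.

That recursion is feasible because of the particular prior chosen. Under the uniform prior, only the number of searches $n$ and the number of different minima $w$ matter, so the rule fits in a table. The same reduction is available for priors of Gibbs type [Gnedin & Pitman 2006; De Blasi et al. 2015]. In general, however, the posterior depends on how often each minimum was found, and there are $\exp(\Theta(\sqrt n))$ outcomes to distinguish. Rules that use the function values as well [Betrò & Schoen 1987; Piccioni & Ramponi 1990] are also tied to special priors. The question is whether the optimal trade-off can be computed for the beliefs that the user actually holds.

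The simulation methods known to us do not settle this. Random trees [Broadie & Glasserman 1997; Kearns et al. 2002] need no assumptions on the state space, but grow exponentially with the horizon $T$. The accuracy of regression methods [Longstaff & Schwartz 2001] depends on the basis functions chosen. Multilevel estimators are polynomial in $1/\varepsilon$ for a fixed horizon [Zhou et al. 2023] or a fixed discount factor [Beck et al. 2023]. The closest result is that of [Goldberg & Chen 2018], which applies to any simulated stopping problem and is polynomial in $T$ for fixed $\varepsilon$. There the exponent of $T$ is of order $1/\varepsilon$. To be accurate to one local search we need $\varepsilon$ of order $1/T$ or smaller, and the bound is then exponential.

We give a method that is polynomial in $T$ and $1/\varepsilon$ together. It constructs a sequence of randomized rules, each with half the error bound of its predecessor. Several ingredients are familiar. Successive improvement of stopping rules is studied in [Kolodko & Schoenmakers 2006], and is combined with the multilevel idea of [Giles 2008] in [Belomestny et al. 2015]. The martingale generated by a rule appears in [Andersen & Broadie 2004], and our identity comparing two rules is a form of the one in [Kakade & Langford 2002]. The new ingredient is a way of using a *coarse* rule to discard most opportunities to stop, at a loss far smaller than the error of that rule. With a suitable schedule of such steps, the accurate and expensive rules are consulted only rarely.

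In Section 2 we state the results for Multistart. Section 3 contains the general theorem and the two constructions on which it rests. In Section 4 we combine them and bound the computational effort. Section 5 discusses scope and limitations. The remaining proofs are in Appendices A and B.

## 2. Multistart under a general prior.

Suppose that the objective function has $K$ local minima, and that a local search ends in the $i$-th one with probability $\Theta_i$. We call $(K,\Theta_1,\ldots,\Theta_K)$ the *landscape*. It may also include the function values of the minima. The landscape is drawn from a proper prior, and given the landscape the searches are independent. The user does not see the indices of the minima. The *history* after $n$ searches records which searches ended in the same minimum, and the observed function values if these are part of the model.

Stopping after $n$ searches costs $n+\Lambda_n$. The termination loss $\Lambda_n\ge0$ may be any function of the landscape and the results of the searches. If $W$ minima have been found and their regions of attraction have total relative volume $\Omega$, the four choices of [Boender & Rinnooy Kan 1985] are

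$$(1)\qquad c_1\mathbf 1_{\{K>W\}},\qquad c_2(K-W),\qquad c_3\frac{K-W}{K},\qquad c_4(1-\Omega).$$

The *Bayes risk* is the infimum of $E(\tau+\Lambda_\tau)$ over all stopping rules $\tau$, with no bound on the sample size.

A *posterior draw* at a given history is an independent sample of $\Lambda_n$ and of the observed result of the next search, from their conditional distribution given that history. One can obtain it by sampling the landscape, together with the identities of the observed minima, from the posterior. It involves no evaluation of the objective function.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $c\ge1$ and $0<\varepsilon\le\frac12$, and suppose that $E\sup_n\Lambda_n^2\le c^2$. Then there is a randomized stopping rule whose expected loss exceeds the Bayes risk by at most $\varepsilon$. The rule is given only $c$, $\varepsilon$ and access to posterior draws, and uses at most $(c/\varepsilon)^C$ draws and arithmetic operations in total.*

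For two broad classes of priors the draws can themselves be produced efficiently. In both corollaries all data are rational and listed explicitly, function values are not used, and the loss is any one of (1), with constant $c_j$.

**Corollary 1.1.** *Let the prior be an arbitrary distribution on a finite list of landscapes. Then a randomized rule within $\varepsilon$ of the Bayes risk can be executed in time polynomial in the input length, $c_j$ and $1/\varepsilon$.*

**Corollary 1.2.** *The same holds if $K$ has an arbitrary distribution on $\{1,\ldots,\bar k\}$, and the $\Theta_i$ are obtained by normalizing $K$ independent weights with an arbitrary common distribution on $\{1,\ldots,\bar y\}$.*

The error $\varepsilon$ is measured in local searches and is not relative to $c$. The moment condition holds automatically for the first, third and fourth loss. For the second it requires $EK^2<\infty$, but not the existence of a sample size at which stopping is always optimal.

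## 3. Stopping rules for a simulated Markov chain.

Let $x_0,x_1,\ldots$ be a Markov chain on an arbitrary measurable state space, with transition operator $P$. A state may be a whole history, so the Markov property is no restriction. Some states are recognizable as *terminal*, and from every state a terminal one is reached within $T\ge1$ steps. Stopping at $x$ costs $\ell(x)\in[0,1]$, and stopping is compulsory at a terminal state. Put

$$V(x)=\inf_\tau E_x\,\ell(x_\tau).$$

A *simulation* at $x$ returns, on request, either a successor of $x$ or a random number in $[0,1]$ with mean $\ell(x)$. Simulations are independent, and may be requested at any state already encountered. The *effort* of a procedure is its number of simulations, arithmetic operations, comparisons and coin tosses.

**Theorem 2.** *There are an absolute constant $C$ and a randomized algorithm which, given $x$, $T$ and $\varepsilon,\alpha\in(0,\frac12]$, returns a number within $\varepsilon$ of $V(x)$ with probability at least $1-\alpha$. Its effort is at most $T^4\varepsilon^{-C}\log(1/\alpha)$.*

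**Corollary 2.1.** *A randomized stopping rule with expected loss at most $V(x_0)+\varepsilon$ can be executed with total effort polynomial in $T$ and $1/\varepsilon$.*

We now prepare the proof. Constants hidden in $O(\cdot)$ are absolute.

Let $J$ be the least integer with $2^{-J}\le\varepsilon/8$, and let $h=2^{-J-4}$. We first slow the chain down: at a nonterminal state it makes a transition with probability $h$, and otherwise stays where it is. This independent change of time leaves $V$ unchanged. From now on $P$ refers to the slowed chain. The expected length of a path, counting both ends, is at most $H=1+T/h$.

Stopping times may use auxiliary randomization, including the results of procedures called at the states visited so far. They never exceed the time of reaching a terminal state. They therefore have finite mean, which justifies all uses of optional stopping below. For the standard theory we refer to [Chow et al. 1971].

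At nonterminal states $V=\min(\ell,PV)$, and $0\le PV-V\le h$. Define

$$g=\ell-V\ge0,\qquad A_t=\sum_{s<t}(PV-V)(x_s).$$

Since $V(x_t)-A_t$ is a martingale, every stopping time $\sigma$ satisfies

$$(2)\qquad E_xV(x_\sigma)-V(x)=E_xA_\sigma,\qquad E_x\ell(x_\sigma)-V(x)=E_xA_\sigma+E_xg(x_\sigma).$$

Thus $A$ measures what is wasted by continuing too long, and $g$ what is wasted by stopping too early. The algorithm will not need to know either.

For a function $\varphi\ge0$ on the states and $\delta>0$, let

$$(3)\qquad \|\varphi\|_\delta=\sup_{x,\sigma}\ \frac{E_x\sum_{t=0}^{\sigma}\varphi(x_t)}{1+E_xA_\sigma/\delta}.$$

Roughly, this is the amount of $\varphi$ collected while an amount $\delta$ is wasted. It is subadditive in $\varphi$ and nondecreasing in $\delta$, and $\|1\|_\delta\le H$. We shall often use that

$$(4)\qquad E_x\sum_{t=0}^\sigma\varphi(x_t)\le2\|\varphi\|_\delta\quad\text{whenever } E_xA_\sigma\le\delta.$$

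A *test* is a randomized procedure that accepts or rejects a state, and always accepts terminal states. Every call uses fresh randomness. For a test $u$, we write $u(x)$ for its acceptance probability and $e_u(x)$ for the expected effort of one call at $x$ plus one step of the chain.

Suppose that $u$ is called at every state of a path. For nonterminal $x$, let $U_u(x)$ be the least expected loss over stopping times $\tau\ge1$ at which $u$ accepts. At terminal states put $U_u=\ell$. Then $U_u\ge V$, and at nonterminal states

$$(5)\qquad U_u=P\big(U_u-u\,(U_u-\ell)^+\big).$$

It is optimal to stop at the first accepted state with $\ell\le U_u$. The test that accepts everything has $U_u=PV\le V+h$.

A test $m$ also defines a rule of its own: stop at the first time $\rho\ge1$ at which $m$ accepts. Put

$$Q(x)=E_x\ell(x_\rho)-\ell(x),$$

with $Q=0$ at terminal states.

**Definition.** A *stage of accuracy $\delta$ and effort $M$* consists of a test $m$ and a randomized estimator $\tilde Q$, equal to $0$ at terminal states, such that:

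- (S1) $E_x\ell(x_\rho)\le V(x)+\delta$ for all nonterminal $x$;
- (S2) $\|m\|_\delta\le3$ and $\|mg^2\|_\delta\le\delta^2$;
- (S3) $\tilde Q(x)$ has mean $Q(x)$ and variance at most $\delta^2$ for all $x$;
- (S4) $\|e_m\|_\delta\le M$, and every call of $\tilde Q$ has expected effort at most $M$.

Condition (S2) says that $m$ accepts sparingly, so that a better rule passes only a few of its acceptances. In (S3) it is essential that the estimator is exactly unbiased for the rule as implemented. A coarse rule can then be evaluated very precisely by averaging.

From (2), (4), (S1) and (S2) we obtain

$$(6)\qquad E_xA_\rho\le\delta,\qquad -g\le Q\le\delta,\qquad E_xQ(x_\rho)^2\le\delta^2+E_xg(x_\rho)^2\le3\delta^2.$$

Our first construction uses a stage $(m,\tilde Q)$ of accuracy $\delta$ to thin out a test $u$. Let $B$ and $R$ be positive integers with $\|u\|_\delta\le B$.

The *label* of a state $x$ is computed as follows. Call $u$. If it rejects, the label is $0$. Otherwise let $\bar Q$ be the smaller of $\delta$ and the average of $3BR^2$ calls of $\tilde Q(x)$. The label is then $\lceil R\bar Q^+/\delta\rceil\in\{0,\ldots,R\}$.

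The *thinned test* $v$ proceeds as follows at $x$.

1. Call $m$. If it accepts, accept.
2. Compute the label of $x$. If it is $0$, reject.
3. Simulate $R$ independent trial paths from $x$. On each, call $m$ at every new state, end the path when $m$ accepts, and compute a label whenever $m$ rejects. Accept if on at least one trial path the label of $x$ does not recur. Otherwise reject.

In words, an opportunity to stop is discarded when an equally good one is almost certain to come before the coarse rule would stop.

**Lemma 1.** *If the stage has effort $M$, the thinned test satisfies*

$$(7)\qquad U_v\le U_u+\frac{4\delta}{R},\qquad \|v\|_\delta\le7R^2,\qquad \|e_v\|_\delta=O\big((RB)^3(M+\|e_u\|_\delta)\big).$$

The second bound does not involve $B$. Once the number of opportunities has been reduced to a constant, a random tree of constant size is enough to halve the error.

**Lemma 2.** *Let $(m,\tilde Q)$ be a stage of accuracy $2\delta$ and effort $M$. Let $v$ be a test that begins by calling $m$ and accepts whenever that call does. Suppose that, for a positive integer $B$,*

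$$U_v\le V+\delta/8,\qquad \|v\|_{2\delta}\le B.$$

*Then one can construct a stage of accuracy $\delta$ and effort $C(B)(M+\|e_v\|_{2\delta})$, where $C(B)$ depends only on $B$.*

Both lemmas are proved in Appendix A.

## 4. Computational effort.

If each stage were built by thinning with its predecessor alone, every halving of the error would multiply the effort by a power of $H$. To avoid this, we build stage $j$ by thinning successively with stages $\ldots,j-8,j-4,j-2,j-1$.

**Proof of Theorem 2.**

We construct stages of accuracy $\delta_j=2^{-j}$ and effort $M_j$ for $j=0,\ldots,J$.

In stage $0$ the test accepts only terminal states. The estimator simulates one path to its end, and subtracts a loss sample at its first state from a loss sample at its last. Conditions (S1) to (S4) hold with $M_0=O(H)$.

Let $1\le j\le J$, and suppose that the earlier stages are available. Let $S\ge0$ be the least integer with $2^S\ge j$, and put

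$$i_s=\max(0,\,j-2^s),\qquad R_s=2^{2^s+s+7}\qquad(s=0,\ldots,S).$$

Let $u_{S+1}$ accept everything. For $s=S,S-1,\ldots,0$, obtain $u_s$ by thinning $u_{s+1}$ with stage $i_s$ and $R=R_s$. For $s=S$ we take $B=H$. For $s<S$ we may take $B=7R_{s+1}^2$, by (7) and because $\delta_{i_s}\le\delta_{i_{s+1}}$.

Since $\delta_{i_s}\le2^{2^s}\delta_j$, Lemma 1 gives

$$(8)\qquad U_{u_0}\le V+h+\sum_{s=0}^S2^{-s-5}\delta_j\le V+\delta_j/8.$$

Moreover $i_0=j-1$ and $\|u_0\|_{\delta_{j-1}}\le7\cdot2^{16}$. Lemma 2 therefore applies with $v=u_0$ and an absolute value of $B$, and produces stage $j$.

To bound its effort, write $Y_s=\|e_{u_s}\|_{\delta_{i_s}}$. As $\log R_s=O(2^s)$, Lemma 1 provides an absolute constant $\beta\ge1$ such that

$$Y_S\le\beta^{2^S}H^4,\qquad Y_s\le\beta^{2^s}\big(M_{j-2^s}+Y_{s+1}\big)\quad(s<S).$$

The exponents form a geometric series, so

$$(9)\qquad Y_0\le\beta^{2^{S+1}}H^4+\sum_{s<S}\beta^{2^{s+1}}M_{j-2^s}.$$

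We have $2^{S+1}\le4j$, and $M_j=O(M_{j-1}+Y_0)$ by Lemma 2. Hence, for an absolute constant $\gamma$,

$$(10)\qquad M_j\le\gamma^jH^4+\sum_{i<j}\gamma^{\,j-i}M_i.$$

Dividing by $\gamma^j$ and using induction yields $M_j\le(2\gamma)^j\max(M_0,H^4)$. Since $2^J\le16/\varepsilon$ and $H=O(T/\varepsilon)$, we conclude that $M_J\le T^4\varepsilon^{-O(1)}$.

For stage $J$ we have $V\le\ell+Q\le V+\delta_J$. To estimate $V(x)$, add one call of $\tilde Q(x)$ to the average of $4^J$ loss samples at $x$. The mean square error is at most $3\delta_J^2$, so the error exceeds $\varepsilon$ with probability less than $1/16$.

Abort the computation and return $0$ if its effort reaches $16$ times the bound on its expectation. This adds at most $1/16$ to the failure probability. The median of $O(\log(1/\alpha))$ independent repetitions has the required properties. ∎

## 5. Concluding remarks.

The first remark concerns scope. Theorem 2 uses no property of the multinomial model. It applies to the stopping of any fixed optimization method, including the clustering variants of Multistart, provided that losses and horizon are bounded and that the further course of the method and its loss can be simulated from the posterior. It also covers truncated Bayesian sequential tests among finitely many explicitly given hypotheses, and Bermudan options with bounded, possibly path dependent payoffs on any number of simulated assets.

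Secondly, the assumption on posterior draws is a real one. There may be priors for which they are hard to produce. Theorem 1 shows that once this problem of inference has been solved, nearly optimal stopping costs only a polynomial factor more.

Thirdly, the only decision considered is whether to stop. We do not optimize where to search next. For general control problems given by a simulator, exponential dependence on the horizon cannot be avoided [Kearns et al. 2002].

Finally, the result is one of complexity theory. The random tree in Lemma 2 has constant but enormous size, and so the exponent $C$ is far too large for the method to be run as it stands. Estimating a single mean already shows that $C\ge2$ in Theorem 2. The best exponent remains to be determined.

## APPENDIX A

**Proof of Lemma 1.**

Call $v$ at every state of a path. For the analysis, also call $u$ where $v$ does not. Say that a time is *kept* if $v$ accepts there in step 3.

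Suppose that time $t$ receives a label $l\ge1$. Let $q$ be the probability that $l$ does not occur on a trial path from $x_t$. Given everything up to the computation of that label, the following two events are independent:

- $t$ is kept, which has probability $1-(1-q)^R$;
- $t$ is the last time with label $l$ before the next acceptance by $m$, which has probability $q$.

We shall use the inequalities

$$(11)\qquad Rq(1-q)^R\le1-(1-q)^R\le Rq.$$

*The number of acceptances.* Cut the path into stretches, a new one beginning immediately after each acceptance by $m$. Each label has at most one last occurrence in a stretch. Given the past before a stretch, the expected sum of $q$ over its times with a positive label is therefore at most $R$. By (11), the expected number of kept times in the stretch is at most $R^2$.

Let $\sigma$ be a stopping time and $z=E_xA_\sigma/\delta$. By (S2), the expected number of acceptances by $m$ up to $\sigma$ is at most $3(1+z)$. Whether a stretch begins at or before $\sigma$ is known before it begins, and the expected number of such stretches is at most $1+3(1+z)$. Hence

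$$E_x\sum_{t=0}^\sigma v(x_t)\le3(1+z)+R^2\big(1+3(1+z)\big)\le7R^2(1+z).$$

*The loss.* Start at a nonterminal state $x$. Let $\tau$ be the optimal stopping time for $U_u$, which depends only on the path and the answers of $u$. In this part of the proof, let $\rho$ be the first time at or after $\tau$ at which $m$ accepts.

If $\tau<\rho$ and $\tau$ has a label $l\ge1$, let $\tau'$ be the first kept time in $[\tau,\rho)$ with label $l$. If there is none, let $\tau'=\rho$ and call this a *failure*. In all other cases let $\tau'=\rho$. Then $\tau'\ge1$ is a stopping time at which $v$ accepts.

Every stopping time $\sigma$ with $\tau\le\sigma\le\rho$ satisfies

$$E\ell(x_\sigma)=E\ell(x_\rho)-E\big[Q(x_\sigma)\mathbf 1_{\{\sigma<\rho\}}\big],$$

by the definition of $Q$. Consequently

$$(12)\qquad U_v(x)-U_u(x)\le E\big[Q(x_\tau)\mathbf 1_{\{\tau<\rho\}}-Q(x_{\tau'})\mathbf 1_{\{\tau'<\rho\}}\big].$$

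Let $d$ be the largest error $|\bar Q-Q|$ over the times in $[\tau,\rho)$ accepted by $u$, and $d=0$ if there are none. By (4) and (6), the expected number of these times is at most $1+2B$. Each estimate uses fresh calls, and truncation at $\delta$ does not increase its error, since $Q\le\delta$. Thus

$$Ed^2\le(1+2B)\frac{\delta^2}{3BR^2}\le\frac{\delta^2}{R^2}.$$

The variable in brackets in (12) is $0$ if $\tau=\rho$. It is at most $d$ if $\tau$ has label $0$. It is at most $\delta/R+2d$ if $\tau'<\rho$, because $\tau$ and $\tau'$ then have the same positive label. In case of failure it is at most $\delta$.

To bound the probability of failure, call a time in $[\tau,\rho)$ *open* if it has the same positive label as $\tau$ and no earlier such time was kept. Failure means that some open time is not kept and is the last one with its label before $\rho$. At most one open time is kept, so (11) gives

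$$\Pr(\text{failure})=E\sum_{t\text{ open}}q(1-q)^R\le\frac1R\,E\sum_{t\text{ open}}\big(1-(1-q)^R\big)\le\frac1R.$$

The right side of (12) is therefore at most $\delta/R+2\delta/R+\delta/R$.

*The effort.* Put $\varphi=e_m+e_u+3BR^2Mu$. Then

$$\|\varphi\|_\delta\le M+\|e_u\|_\delta+3B^2R^2M.$$

Steps 1 and 2 have expected effort $O(\varphi(x))$. Step 3 is reached with probability at most $u(x)$. By (4) and (6), each trial path has expected effort $O(\|\varphi\|_\delta)$. Hence $\|e_v\|_\delta=O\big((1+RB)\|\varphi\|_\delta\big)$, which completes the proof of (7). ∎

**Proof of Lemma 2.**

Write

$$U=U_v,\qquad G=U-\ell,\qquad F=\ell+Q,\qquad \kappa=\frac{\delta}{16B}.$$

Then $G\le\delta/8$ and $V\le F\le V+2\delta$. The bounds (6) hold for $m$ with $2\delta$ in place of $\delta$. At nonterminal states we have $F=P(F-mQ)$, as well as (5). Optional stopping gives, for every stopping time $\sigma$,

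$$(13)\qquad E_x\sum_{t=1}^\sigma(mQ)(x_t)=E_xF(x_\sigma)-F(x),$$

$$(14)\qquad E_x\sum_{t=1}^\sigma(vG^+)(x_t)=E_xU(x_\sigma)-U(x).$$

*Step 1. An estimator $\tilde G$ with $E(\tilde G(x)-G(x))^2\le\kappa^2$ for all $x$.*

Let $\lambda\ge1$ be the first time at which $v$ accepts. Let $I$ indicate that the initial call of $m$ inside $v$ accepted at that time. Define

$$U_0=F,\qquad U_{r+1}(x)=E_x\min(\ell,U_r)(x_\lambda),$$

with $U_r=\ell$ at terminal states. Thus $U_r$ is the least expected loss of a rule that stops either at one of the first $r$ acceptances by $v$, or else at the first later acceptance by $m$. All these rules stop at acceptances by $v$, and the rule of $m$ is among them. Hence $U\le U_r\le F$.

By (2) and (4), the optimal rule for $U$ meets on average at most $2B$ acceptances by $v$. It therefore passes $r$ of them without stopping with probability at most $2B/r$. Switching to the rule of $m$ at that moment costs at most $F-U\le2\delta$. So $U_r\le U+4B\delta/r$, and for $r^*=128B^2$ we have

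$$(15)\qquad 0\le U_{r^*}-U\le\kappa/2.$$

Put $D_r=F-U_r\in[0,2\delta]$. Since $F(x)=E_x[F(x_\lambda)-IQ(x_\lambda)]$, we find

$$(16)\qquad D_0=0,\qquad D_{r+1}(x)=E_x\big[\max(Q,D_r)(x_\lambda)-IQ(x_\lambda)\big].$$

The maximum lies in $[0,2\delta]$, and $I=1$ implies $\lambda=\rho$. By (6), the variable in brackets has $L^2$ norm at most $2\delta+2\sqrt3\,\delta\le6\delta$.

We estimate (16) by a random tree. Let $N$ be a positive integer, and let $\hat Q$ denote the average of $N$ calls of $\tilde Q$. Put $\tilde D_0=0$, and $\tilde D_r=0$ at terminal states. Otherwise let $\tilde D_{r+1}(x)$ be the average, over $N$ independent paths from $x$, of

$$\max(\hat Q,\tilde D_r)(x_\lambda)-I\hat Q(x_\lambda).$$

Let $\eta_r$ be the supremum over all states of the $L^2$ error of $\tilde D_r$. The $L^2$ error of $\hat Q$ is at most $2\delta/\sqrt N$. Minkowski's inequality gives

$$\eta_{r+1}\le\eta_r+\frac{4\delta}{\sqrt N}+\frac{6\delta}{\sqrt N}.$$

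Take $\tilde G=\hat Q-\tilde D_{r^*}$. Since $Q-D_r=U_r-\ell$, (15) shows that its $L^2$ error is at most

$$\kappa/2+(10r^*+2)\delta/\sqrt N.$$

This is at most $\kappa$ for a suitable $N$ depending only on $B$.

The numbers of paths and of calls of $\tilde Q$ in the tree are bounded in terms of $B$. Since $\lambda\le\rho$, each path has expected effort at most $2\|e_v\|_{2\delta}$. So the expected effort of $\tilde G$ is at most $C'(B)(M+\|e_v\|_{2\delta})$, where $C'(B)$ depends only on $B$.

*Step 2. The new test $m'$.*

At a nonterminal state $x$, call $v$. If it rejects, reject. Otherwise compute $\tilde G(x)$ and accept with probability $\min(1,2\tilde G^+/\delta)$.

At such states $m'=vp$, where $p=E\min(1,2\tilde G^+/\delta)$. Since $2G^+/\delta\le1$, we have $|p-2G^+/\delta|\le2\kappa/\delta$. Acceptance requires $\tilde G>0$, so Chebyshev's inequality gives $p\,(G^-)^2\le\kappa^2$, and hence also $pG^-\le\kappa$. At terminal states $G=0$. Therefore, at all states,

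$$(17)\qquad vG^+\le\tfrac\delta2m'+\kappa v,\qquad m'G^-\le\kappa v,\qquad m'(G^-)^2\le\kappa^2v,$$

$$(18)\qquad m'\le\mathbf 1_{\text{terminal}}+\tfrac2\delta\,vG^++\tfrac1{8B}\,v.$$

To verify (S1), let $\rho'\ge1$ be the first acceptance by $m'$, and put $\Delta=E_x\ell(x_{\rho'})-V(x)$. Then $E_x\sum_{t=1}^{\rho'}m'(x_t)=1$, and $E_xA_{\rho'}\le\Delta$ by (2). Using $\ell=U-G$, (14), (17) and $\|v\|_\delta\le B$, we obtain

$$\Delta\le\frac\delta8+E_x\sum_{t=1}^{\rho'}(vG^++m'G^-)(x_t)\le\frac\delta8+\frac\delta2+2\kappa B\Big(1+\frac\Delta\delta\Big)=\frac{3\delta}4+\frac\Delta8.$$

Hence $\Delta\le\delta$.

To verify (S2), let $\sigma$ be any stopping time and $z=E_xA_\sigma/\delta$. From (14), (2) and $V\le U\le V+\delta/8$, with $G^+\le\delta/8$ for the term $t=0$, we get

$$E_x\sum_{t=0}^\sigma(vG^+)(x_t)\le\delta z+\delta/4.$$

By (18),

$$E_x\sum_{t=0}^\sigma m'(x_t)\le1+2z+\tfrac12+\tfrac18(1+z)\le3(1+z).$$

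Also $g=(U-V)-G\le\delta/8+G^-$. By (17),

$$\|m'g^2\|_\delta\le\frac{\delta^2}{32}\|m'\|_\delta+2\kappa^2B\le\delta^2.$$

*Step 3. The new estimator.*

Let $Q'(x)=E_x\ell(x_{\rho'})-\ell(x)$. Taking $\sigma=\rho'$ in (13) gives

$$(19)\qquad Q'(x)=Q(x)+E_x\Big[\sum_{t=1}^{\rho'}(mQ)(x_t)-Q(x_{\rho'})\Big].$$

Simulate a path from $x$ up to $\rho'$. At each time $t\ge1$ make a separate call of $m$, with acceptance indicator $I_t$. With fresh calls of $\tilde Q$, made only where needed, put

$$Z=\tilde Q(x)+\sum_{t=1}^{\rho'}I_t\tilde Q(x_t)-\tilde Q(x_{\rho'}).$$

By (19), $Z$ is unbiased for $Q'(x)$. We bound its standard deviation term by term.

The first term contributes at most $2\delta$. At every state $E\tilde Q^2\le g^2+8\delta^2$, by (6) and (S3). Since $E_xg(x_{\rho'})^2\le2\delta^2$ by Step 2 and (4), the last term has second moment at most $10\delta^2$.

For the sum, put $y_t=I_t|\tilde Q(x_t)|$. Using (4), (S2) for $m$, and the Cauchy–Schwarz inequality, we have from every nonterminal starting state

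$$E\sum_{t=1}^{\rho'}I_t\le6,\qquad E\sum_{t=1}^{\rho'}y_t^2\le2(4\delta^2+24\delta^2)=56\delta^2,\qquad E\sum_{t=1}^{\rho'}y_t\le\sqrt{336}\,\delta.$$

Expand the square of the sum, and apply the last bound conditionally to the terms after each time $t$. This yields

$$E\Big(\sum_{t=1}^{\rho'}y_t\Big)^2\le56\delta^2+2\cdot336\,\delta^2<(27\delta)^2.$$

So $Z$ has standard deviation at most $33\delta$, and the average of $33^2$ independent copies satisfies (S3).

Finally, $m'$ computes $\tilde G$ only when $v$ accepts. Hence

$$\|e_{m'}\|_\delta=O\big(\|e_v\|_{2\delta}+B\,C'(B)(M+\|e_v\|_{2\delta})\big).$$

By (4), one copy of $Z$ has expected effort $O(\|e_{m'}\|_\delta+M)$. This proves (S4). ∎

## APPENDIX B

**Proof of Corollary 2.1.**

We return to the original chain. At each nonterminal state visited, estimate $V$ by Theorem 2 and $\ell$ by averaging. Make each estimate accurate to $\varepsilon/6$, except with probability $\varepsilon/(6T)$. Stop if the estimate of $\ell-V$ is at most $\varepsilon/3$. Call this stopping time $\tau$, and let $\tau^*$ be the first time at which $\ell=V$.

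Except with probability $\varepsilon/3$, all estimates are accurate. In that case $\tau\le\tau^*$ and $\ell(x_\tau)\le V(x_\tau)+2\varepsilon/3$. Since $\ell\le1$, $V\ge0$, and $V(x_t)$ is a martingale up to $\tau^*$,

$$E\ell(x_\tau)\le EV(x_{\tau\wedge\tau^*})+\varepsilon=V(x_0)+\varepsilon.$$

At most $T$ decisions are made, so the total effort is polynomial. ∎

**Proof of Theorem 1.**

Let $b=\lceil c^2/\varepsilon\rceil$, and replace $\Lambda_n$ by $\Lambda_n'=\min(\Lambda_n,b)$. Because $(y-b)^+\le y^2/(4b)$, this lowers the expected loss of any rule by at most $\varepsilon/4$.

Stopping at once has expected loss at most $c$, so only rules with $E\tau\le c$ need be considered. Forcing such a rule to stop by $T=\lceil4bc/\varepsilon\rceil$ raises its modified expected loss by at most $b\Pr(\tau>T)\le\varepsilon/4$.

Take the histories of length at most $T$ as states, those of length $T$ being terminal. For a history $x$ of length $n$, put

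$$\ell(x)=\frac{n+E(\Lambda'_n\mid x)}{T+b}\in[0,1].$$

A posterior draw provides a simulation of this chain. Apply Corollary 2.1 with accuracy $\varepsilon/(2(T+b))$. The three errors add up to at most $\varepsilon$, and the effort is polynomial in $c/\varepsilon$. ∎

**Proof of the Corollaries of Theorem 1.**

In both cases the termination loss is at most $c_j$ times the largest possible value of $K$, so Theorem 1 applies.

The rule uses a polynomially bounded number of draws and stops by time $T$. By coupling, it is enough that each draw and coin toss be correct up to a sufficiently small inverse polynomial error in total variation. Sampled numbers are only added, compared and multiplied by prescribed rationals, so their lengths remain polynomial. It remains to produce the draws.

Let the observed minima have been found $n_1,\ldots,n_w$ times, in order of discovery.

In Corollary 1.1, consider a landscape $(k,\theta)$ with prior probability $\pi$, and an injection $\iota$ of the observed minima into $\{1,\ldots,k\}$. Their joint posterior probability is proportional to

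$$\pi\prod_{i=1}^w\theta_{\iota(i)}^{\,n_i}.$$

The sum of the products over $\iota$ equals $\operatorname{per}(\Phi)/(k-w)!$. Here $\Phi$ is the $k\times k$ matrix with rows $(\theta_1^{n_i},\ldots,\theta_k^{n_i})$ for $i\le w$, followed by $k-w$ rows of ones. Sums with some values of $\iota$ fixed are expressed in the same way through submatrices.

The permanent of a nonnegative rational matrix can be approximated within a factor $1\pm\eta$, with failure probability at most $\alpha$, in time polynomial in the input length, $1/\eta$ and $\log(1/\alpha)$ [Jerrum et al. 2004]. We can therefore sample first the landscape and then $\iota(1),\ldots,\iota(w)$, to the required accuracy. These determine $\Lambda_n$ and the distribution of the next search.

In Corollary 1.2, let $\pi$ be the distribution of $K$ and $\nu$ that of the weights. List the weights of the observed minima first. The posterior probability of $(k,y_1,\ldots,y_k)$ is proportional to

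$$\pi(k)\,\frac{k!}{(k-w)!}\,\Big(\sum_{i=1}^ky_i\Big)^{-n}\prod_{i=1}^k\nu(y_i)\prod_{i=1}^wy_i^{\,n_i}.$$

For fixed $k$ and fixed total weight this is a product. A recursion over the partial sums of the weights, which are at most $\bar k\bar y$, computes the required sums and samples from this distribution in polynomial time. ∎
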